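# Sample path convergence of principal component expansions for Gaussian Hilbertian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principal component analysis of Kim, Lee and Park (2020) expands a Hilbert-space-valued random function in real-valued eigenfunctions with Hilbertian scores. We ask whether this expansion converges uniformly along the sample paths of every continuous Gaussian process. It does so exactly when the Hilbert space is finite-dimensional. More generally, for Gaussian processes that are continuous in an ellipsoidal norm with semi-axes $a_1\ge a_2\ge\cdots$, convergence always holds if and only if $\sum_l a_l<\infty$. Truncation after $N$ components can inflate the expected supremum by a factor of exact order $\sum_{l\le\sqrt N}a_l$. The same summability condition governs reconstruction with estimated eigenfunctions. In infinite dimension we also give necessary and sufficient conditions in terms of a concave modulus of continuity, and in terms of the strictly decreasing spectrum of a periodic stationary autocovariance.

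**Keywords:** principal component analysis, Hilbert space, Gaussian process, uniform convergence, Itô–Nisio theorem

## 1. Introduction

Functional principal component analysis replaces a random trajectory by a partial sum of its Karhunen–Loève expansion. The reconstruction is usually judged by plotting it against the trajectory, so the relevant error is the largest one over time. For continuous real-valued Gaussian processes this error tends to zero almost surely, by the theorem of Itô and Nisio (1968). That theorem also covers continuous Gaussian processes with values in a Hilbert space $\mathbb H$, provided one uses $\mathbb H$-valued eigenfunctions and real scores, as in Lin and Yao (2019).

Kim *et al.* (2020) proposed an expansion that is easier to interpret. Its eigenfunctions are those of the real kernel $C(s,t)=E\langle X(s),X(t)\rangle$, and its scores lie in $\mathbb H$. They proved mean square convergence, uniformly in time. Santoro *et al.* (2023) obtained the same mode of convergence for the expansion with real scores. Neither result controls the supremum along a path. The Hilbertian scores are uncorrelated only in the sense that their cross-covariance operators have trace zero. They may therefore be dependent even for Gaussian data, and the Itô–Nisio theorem does not apply.

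We determine when the expansion of Kim *et al.* (2020) recovers continuous Gaussian paths. It always does in finite dimension, whereas in infinite dimension it can diverge almost surely on a dense set of times. Almost sure uniform convergence holds for all continuous Gaussian processes

- with paths continuous in an ellipsoidal norm with semi-axes $a_l$, if and only if $\sum_l a_l<\infty$ (Theorem 2);
- with a given concave mean square modulus of continuity $\omega$, if and only if $\int_{e^{-N}}^{1/N}\omega(\delta)\,\delta^{-1}\{\log(1/\delta)\}^{-1/2}d\delta\to0$ (Theorem 4);
- with a given periodic stationary kernel having strictly decreasing Fourier coefficients $\rho_k$, if and only if $\sup_k k\rho_k\log k<\infty$ (Theorem 5).

Necessity in the last two statements is for infinite-dimensional $\mathbb H$. We also find the worst-case size of the partial sums up to universal constants, and we treat eigenfunctions estimated from fully observed trajectories.

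## 2. Methodology

Let $\mathbb H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and orthonormal basis $\{e_l\}$. We write its vector operations as ordinary sums and products. Put $\|f\|_\infty=\sup_t\|f(t)\|$ and $[Y]_p=(E\|Y\|^p)^{1/p}$, and let $|\cdot|$ be the Euclidean norm. The letter $K$ denotes universal constants. A *continuous Gaussian process* is a centered Gaussian random element of $C([0,1];\mathbb H)$.

For such a process $X$, the kernel $C$ is continuous. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues and $\phi_j$ orthonormal eigenfunctions. If there are only finitely many, both lists are continued by zeros. Define
$$\xi_j=\int_0^1X(t)\phi_j(t)\,dt,\qquad S_NX=\sum_{j\le N}\xi_j\phi_j .$$
Kim *et al.* (2020) showed that $E\langle\xi_j,\xi_k\rangle=\lambda_jI(j=k)$ and $\sup_t[X(t)-S_NX(t)]_2\to0$.

To measure regularity of the values, take $a_1\ge a_2\ge\cdots$, positive for $l\le\dim\mathbb H$ and zero afterwards. Let $\mathbb H_a$ be the space on which $\|x\|_a^2=\sum_{l\le\dim\mathbb H}\langle x,e_l\rangle^2/a_l^2$ is finite. Let $\mathcal G(a)$ be the class of continuous Gaussian processes in $\mathbb H_a$. The eigenanalysis is always carried out in $\mathbb H$. We define the Gaussian Lebesgue constants
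$$\Lambda_N(a)=\sup_{0\ne X\in\mathcal G(a)}\frac{E\|S_NX\|_\infty}{\mu_a(X)},\qquad \mu_a(X)=E\sup_t\|X(t)\|_a .$$

We use the contraction principle and the equivalence of moments of Gaussian norms (Ledoux and Talagrand, 1991), together with two further facts. First, let $Y_1,\dots,Y_m$ be independent copies of a centered Gaussian vector $Y$ in a Hilbert space. Diagonalizing the covariance and applying Minkowski's inequality gives, for $p\ge2$,
$$\Big[\Big(m^{-1}\sum_{i\le m}\|Y_i\|^2\Big)^{1/2}\Big]_p\le\kappa_{m,p}[Y]_2,\qquad \kappa_{m,p}=\big[(\chi_m^2/m)^{1/2}\big]_p .\tag{2.1}$$
In particular, $[Y]_p\le\sqrt p\,[Y]_2$.

Second, let $V$ be a centered real Gaussian process on a finite set, and let $U$ be a process on that set with values in a normed space. Suppose that $[U(t)]_p\le\sqrt p\,[V(t)]_2$ and $[U(s)-U(t)]_p\le\sqrt p\,[V(s)-V(t)]_2$ for all $s,t$ and all $p\ge2$. Then
$$\big[\max_t\|U(t)\|\big]_p\le K\sqrt p\;E\max_t|V(t)|,\qquad p\ge2.\tag{2.2}$$
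This is the majorizing measure theorem of Talagrand (1987) combined with the generic chaining bound (Dirksen, 2015, Theorem 3.2). It extends to continuous processes on $[0,1]$ by monotone convergence.

### 2.1. Upper bounds for the partial sums

Let $Z_l$ be *independent* real processes, with $Z_l$ distributed as $\langle X(\cdot),e_l\rangle$. The series $G(t)=\sum_lZ_l(t)$ converges in mean square and defines a real Gaussian process with covariance $C$. We call it the *companion* of $X$. It need not have a continuous version. The mean square integrals $g_j=\lambda_j^{-1/2}\int G\phi_j$, for $\lambda_j>0$, are independent standard normal variables, and
$$G_N(t):=\sum_{j\le N}\lambda_j^{1/2}g_j\phi_j(t)=E\{G(t)\mid g_j,\ j\le N\}.$$

Let $\nu$ be one of the signed measures $\delta_t$ or $\delta_s-\delta_t$, and write $\nu(f)=\int f\,d\nu$. As processes in $N$, the sequences $\nu(S_NX-S_MX)$ and $\nu(G_N-G_M)$ have the same mean square increments. Hence (2.1), (2.2) and Doob's inequality give
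$$\Big[\max_{M\le N\le M'}\|\nu(S_NX-S_MX)\|\Big]_p\le K\sqrt p\,\Big(\sum_{M<j\le M'}\lambda_j\nu(\phi_j)^2\Big)^{1/2}.\tag{2.3}$$
Since $\sum_j\lambda_j\phi_j(t)^2=C(t,t)$, it follows that $S_NX(t)\to X(t)$ almost surely for each fixed $t$.

Now apply (2.2) in the time variable. Take $U(t)=(S_NX(t)-S_MX(t))_{M\le N\le M'}$ with the maximum norm, and $V=K(G_{M'}-G_M)$. The hypothesis is (2.3), so
$$E\max_{M\le N\le M'}\|S_NX-S_MX\|_\infty\le K\,E\|G_{M'}-G_M\|_\infty .\tag{2.4}$$
If $G$ has a continuous version, then $E\|G-G_N\|_\infty\to0$ by the Itô–Nisio theorem. We have thus proved the following.

**Proposition 1.** *Let $X$ be a continuous Gaussian process. For each fixed $t$, $S_NX(t)\to X(t)$ almost surely. If the companion has a continuous version, then $\|X-S_NX\|_\infty\to0$ almost surely.*

For $X\in\mathcal G(a)$ we have $E\|Z_l\|_\infty\le a_l\mu_a(X)$. So the companion is continuous whenever $\sum_la_l<\infty$.

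For general $a$, put $k=\lfloor\sqrt N\rfloor$ and split $G=G'+G''$ with $G'=\sum_{l\le k}Z_l$. Write $g=(g_j)_{j\le N}$. By Jensen's inequality,
$$E\|E(G'\mid g)\|_\infty\le\mu_a(X)\sum_{l\le k}a_l .$$
By Bessel's inequality and the equivalence of moments,
$$|E\{G''(t)\mid g\}|\le|g|\,[G''(t)]_2\le K|g|\,a_{k+1}\mu_a(X).$$
Moreover, $a_{k+1}E|g|\le2ka_{k+1}\le2\sum_{l\le k}a_l$. Inserting these bounds in (2.4) with $M=0$ yields
$$\Lambda_N(a)\le K\sum_{l\le\sqrt N}a_l.\tag{2.5}$$

### 2.2. Processes with large partial sums

We now show that the companion can actually appear in the partial sums. For a finite-rank process that is small in $L_2$, a small perturbation can make a partial sum close to the average of the process and an independent copy of its companion.

Let $f:[0,1]\to\mathbb R^N$ be continuous with $\int|f|^2\le\varepsilon^2$, where $\varepsilon>0$, and put $F=\int ff^\top$. Let $\chi$ and $\psi$ be continuous $\mathbb R^N$-valued functions whose $2N$ entries are orthonormal in $L_2$ and orthogonal to the entries of $f$. Let $\eta_1,\dots,\eta_N,\zeta_1,\dots,\zeta_N$ be centered, jointly Gaussian vectors in $\mathbb H$ that are orthonormal for $E\langle\cdot,\cdot\rangle$. Set
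$$u=\frac{\eta+\zeta}{\sqrt2},\quad v=\frac{\eta-\zeta}{\sqrt2},\quad f^+=\frac{f+F^{1/2}\chi}{\sqrt2}+2\varepsilon\psi,\quad f^-=\frac{f-F^{1/2}\chi}{\sqrt2}.$$
Writing $f\cdot\eta=\sum_jf_j\eta_j$, we define a *block* as
$$B=f^+\cdot u+f^-\cdot v=f\cdot\eta+(F^{1/2}\chi)\cdot\zeta+2\varepsilon\,\psi\cdot u.\tag{2.6}$$
Its kernel is $f^+(s)^\top f^+(t)+f^-(s)^\top f^-(t)$, and
$$\int f^+(f^-)^\top=0,\qquad\int f^+(f^+)^\top=F+4\varepsilon^2I,\qquad\int f^-(f^-)^\top=F.$$
Thus $N$ eigenvalues lie in $[4\varepsilon^2,5\varepsilon^2]$, and their eigenfunctions span the same space as the entries of $f^+$. All other eigenvalues are at most $\varepsilon^2$. Consequently,
$$S_NB=f^+\cdot u=\tfrac12f\cdot(\eta+\zeta)+\big(2^{-1/2}F^{1/2}\chi+2\varepsilon\psi\big)\cdot u.\tag{2.7}$$

Blocks can be stacked. Let $X=\sum_rB_r$ be an almost surely uniformly convergent sum of jointly Gaussian blocks, with sizes $N_r$. Suppose that

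1. the vectors $\eta_j,\zeta_j$ of different blocks are orthogonal for $E\langle\cdot,\cdot\rangle$;
2. the entries of $f^\pm$ of different blocks are orthogonal in $L_2$;
3. every eigenvalue of $B_{r+1}$ is smaller than the least positive eigenvalue of $B_r$.

Then the eigenpairs of $X$ are those of $B_1,B_2,\dots$, in this order. If $M_r$ is the total rank of the kernels of $B_1,\dots,B_{r-1}$, we obtain
$$D_r:=S_{M_r+N_r}X-S_{M_r}X=S_{N_r}B_r,\tag{2.8}$$
with the right side given by (2.7). The eigenvalues drop strictly after the indices $M_r$ and $M_r+N_r$, so $D_r$ does not depend on how ties are resolved.

To bound $\Lambda_N(a)$ from below, let $k=\min(\lfloor\sqrt N\rfloor,\dim\mathbb H)$ and $A=\operatorname{diag}(a_1,\dots,a_k)$. Let $\Gamma$ be a $k\times k$ standard Gaussian matrix with singular values $\sigma_i$. Since $E\sum\sigma_i^2=k^2$ and $E\sum\sigma_i^4=2k^3+k^2\le3k^3$, Hölder's inequality gives $E\sum\sigma_i\ge(k^3/3)^{1/2}$. By orthogonal invariance, $E(\Gamma\Gamma^\top)^{1/2}$ is a multiple of the identity. Taking for $O$ the polar factor of $\Gamma$, we get
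$$E\max_{O\text{ orthogonal}}\operatorname{tr}(AO\Gamma^\top)\ge E\operatorname{tr}\{A(\Gamma\Gamma^\top)^{1/2}\}\ge\sqrt{k/3}\,\operatorname{tr}A.$$
Hence, over some finite set of orthogonal matrices, the expected maximum exceeds $\frac12\sqrt k\operatorname{tr}A$.

Given $\varepsilon$, take a continuous, odd, 1-periodic curve $Q(t)$ in the unit ball of the operator norm that passes through this finite set. If $Q$ vanishes outside a set of small enough measure, then
$$\int_0^1\|AQ(t)\|_{\rm HS}^2\,dt<\varepsilon^2,\qquad E\sup_t\operatorname{tr}\{AQ(t)\Gamma^\top\}>\tfrac12\sqrt k\operatorname{tr}A .$$
Replace $Q$ by a Fejér mean of high order. It stays in the unit ball, both inequalities persist, and its entries become sine polynomials. We build a block as follows.

- The vector $f$ consists of the $k^2$ entries of $AQ$, followed by $N-k^2$ zeros.
- For the entry $(l,b)$, put $\eta_{lb}=\gamma_be_l$ and $\zeta_{lb}=\Gamma_{lb}e_1$, where $\gamma\sim N(0,I_k)$ is independent of $\Gamma$.
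- Each remaining $\eta_j$ or $\zeta_j$ is $e_1$ times a new independent standard normal variable.
- The entries of $\chi$ and $\psi$ are functions $\sqrt2\sin2\pi it$ with distinct frequencies above the degree of $Q$.

Then $\|f(t)\cdot\eta\|_a=|Q(t)\gamma|\le|\gamma|$. From (2.6), (2.7) and Jensen's inequality given $\zeta$,
$$\mu_a(B)\le\sqrt k+O(\varepsilon),\qquad E\|S_NB\|_\infty\ge\tfrac14\sqrt k\operatorname{tr}A-O(\varepsilon),\tag{2.9}$$
where the implied constants depend only on $N$ and $a$. Letting $\varepsilon\to0$ and recalling (2.5), we arrive at our first theorem.

**Theorem 1.** *For every $\mathbb H$, every $a$ and every $N\ge1$,*
$$\frac14\sum_{l\le\sqrt N}a_l\ \le\ \Lambda_N(a)\ \le\ K\sum_{l\le\sqrt N}a_l .$$

Now suppose that $\sum_la_l=\infty$. Choose $N_r$ with $\sum_{l\le\sqrt{N_r}}a_l\ge16\cdot4^r$, and multiply the corresponding block by $2^{-r-1}k^{-1/2}$. By (2.9), for all sufficiently small $\varepsilon_r$ the resulting block satisfies
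$$\mu_a(B_r)\le2^{-r},\qquad E\|S_{N_r}B_r\|_\infty\ge2^r .$$

Take the blocks independent and construct them successively. First choose $\varepsilon_r$ small enough for the third stacking condition. Then replace $B_r(t)$ by $B_r(L_rt)$, where the integer $L_r\ge r$ exceeds all frequencies in the earlier blocks. This preserves suprema and inner products within the block, and it ensures the second condition. Thus $X=\sum_rB_r$ belongs to $\mathcal G(a)$ and satisfies (2.8).

The Paley–Zygmund inequality and the equivalence of moments give a universal $c>0$ with
$$P(\|D_r\|_\infty>2^{r-1})\ge c.\tag{2.10}$$
These events are independent, so infinitely many occur almost surely. When the $r$th occurs, the open set $O_r=\{t:\|D_r(t)\|>2^{r-1}\}$ is nonempty and has period $1/L_r$. Almost surely, therefore, $\bigcup_{r\ge R}O_r$ is open and dense for every $R$. Baire's theorem gives the second half of the next result, and Section 2.1 gives the first.

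**Theorem 2.** *If $\sum_la_l<\infty$, then $\|X-S_NX\|_\infty\to0$ almost surely for every $X\in\mathcal G(a)$. If $\sum_la_l=\infty$, there is an $X\in\mathcal G(a)$ such that, almost surely, $\sup_N\|S_NX(t)\|=\infty$ for all $t$ in a dense $G_\delta$ subset of $[0,1]$.*

The condition says that the inclusion of $\mathbb H_a$ in $\mathbb H$ is nuclear. A Hilbert–Schmidt inclusion is not enough. Taking all positive $a_l$ equal to one shows that every continuous Gaussian process has an almost surely uniformly convergent expansion if and only if $\dim\mathbb H<\infty$. By Proposition 1, the set of divergence is random and almost surely has Lebesgue measure zero.

**Remark 1.** When $\mathbb H$ is an $L_2$ space, the expansion is the marginal one of Park and Staicu (2015) and Chen *et al.* (2017). Under the partial separability of Zapata *et al.* (2022), Gaussian scores are independent and the Itô–Nisio theorem applies directly. Luschgy and Pagès (2009) characterized Gaussian expansions with independent real coefficients, and Steinwart (2019) studied modes of convergence for real-valued Karhunen–Loève expansions. For dependent Gaussian coefficients, Kozachenko *et al.* (2013) gave sufficient conditions for uniform convergence of wavelet series. Proposition 1 is a chaining result of the same kind. We know of no earlier counterpart of the lower bounds above or of the criteria in Section 4.

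### 2.3. Reconstruction with estimated eigenfunctions and scores

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of $X$ with average $\bar X$, and put $m=n-1$. Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of
$$\hat C(s,t)=m^{-1}\sum_{i\le n}\langle X_i(s)-\bar X(s),X_i(t)-\bar X(t)\rangle,$$
chosen as measurable functions of $\hat C$. With $\hat S_J$ the associated partial sum operator, the reconstruction of the first trajectory is $\hat X_1^{(J)}=\bar X+\hat S_J(X_1-\bar X)$. We bound its error without using eigenvalue gaps. Assume first that the companion is continuous.

A Helmert rotation gives independent copies $W_1,\dots,W_m$ of $X$ with
$$X_1-\bar X=(m/n)^{1/2}W_1,\qquad\hat C(s,t)=m^{-1}\sum_{i\le m}\langle W_i(s),W_i(t)\rangle .$$
Fix $q\ge1$ and $\nu$ as in (2.3), and put
$$\Delta(w)=\sup_{J\ge2q}\|\nu(w-\hat S_Jw)\|,\qquad\sigma(\nu)^2=\sum_{j>2q}\hat\lambda_j\nu(\hat\phi_j)^2 .$$

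Let $\gamma\sim N(0,I_m)$ be independent of the data, and let $\theta=\gamma/|\gamma|$. Orthogonal transformations of $(W_1,\dots,W_m)$ preserve both its law and $\hat C$. So $(\hat C,W_1)$ has the same law as $(\hat C,\sum_i\theta_iW_i)$. Given the data, $W^*=m^{-1/2}\sum_i\gamma_iW_i$ is a continuous Gaussian process with kernel $\hat C$. Using the independence of $|\gamma|$ and $\theta$, and then (2.3) conditionally, we obtain
$$\kappa_{m,p}[\Delta(W_1)]_p=[\Delta(W^*)]_p\le K\sqrt p\,[\sigma(\nu)]_p .\tag{2.11}$$

Let $\tau_q=q^{-1}\sum_{j>q}\lambda_j$, let $k$ be the finite number of eigenvalues $\lambda_j>\tau_q$, and put $h=\sum_{j\le k}\nu(\phi_j)\phi_j$. The map $\sigma$ is a seminorm on signed measures. Splitting $\nu$ into $\nu-h\,dt$ and $h\,dt$ gives
$$\sigma(\nu)\le\Big(m^{-1}\sum_i\|\nu(W_i-S_kW_i)\|^2\Big)^{1/2}+\hat\lambda_{2q+1}^{1/2}\|h\|_{L_2}.$$
By Ky Fan's principle,
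$$q\hat\lambda_{2q+1}\le\sum_{j>q}\hat\lambda_j\le m^{-1}\sum_i\int\|W_i-S_qW_i\|^2 .$$
Applying (2.1) in $\mathbb H$ and in $L_2([0,1];\mathbb H)$, we find
$$[\sigma(\nu)]_p\le\sqrt2\,\kappa_{m,p}[\nu(V_q)]_2,\qquad V_q=\sum_j\min(\lambda_j,\tau_q)^{1/2}g_j\phi_j .$$
The factor $\kappa_{m,p}$ cancels in (2.11). Applying (2.2) in time, as for (2.4), gives
$$\sup_{n\ge2}E\sup_{J\ge2q}\big\|X_1-\hat X_1^{(J)}\big\|_\infty\le K\,E\|V_q\|_\infty .\tag{2.12}$$
By the contraction principle, $V_q$ is continuous, and for every $M$
$$E\|V_q\|_\infty\le\tau_q^{1/2}\sum_{j\le M}\|\phi_j\|_\infty+E\|G-G_M\|_\infty .$$
So the right side of (2.12) tends to zero as $q\to\infty$.

Conversely, let $X$ be the divergent process of Theorem 2. By (2.10), for each $r\ge2$ some $J(r)\in\{M_r,M_r+N_r\}$ satisfies $P(\|X-S_{J(r)}X\|_\infty>1)\ge c/2$. Fix $r$ and let $n\to\infty$. The law of large numbers and the eigenvalue gap at $J(r)$ give $\hat X_1^{(J(r))}\to S_{J(r)}X_1$ in $L_2$, almost surely. The supremum norm is lower semicontinuous under $L_2$ convergence, so Fatou's lemma yields
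$$\liminf_{n\to\infty}P\big(\|X_1-\hat X_1^{(J(r))}\|_\infty>1\big)\ge c/2 .$$
Letting $r$ grow slowly with $n$ completes the proof of the following theorem.

**Theorem 3.** *Let $X$ be a continuous Gaussian process whose companion has a continuous version, as is the case when $X\in\mathcal G(a)$ and $\sum_la_l<\infty$. Then (2.12) holds, and $\|X_1-\hat X_1^{(J_n)}\|_\infty\to0$ in probability for every possibly data-dependent $J_n$ that tends to infinity in probability. If $\sum_la_l=\infty$, this consistency fails for some $X\in\mathcal G(a)$ and some deterministic $J_n\to\infty$.*

## 3. Two special cases

The two spaces for which Kim *et al.* (2020) implemented their method fall on opposite sides of Theorem 2.

### 3.1. Compositional vectors

The simplex of compositions with $k$ parts has dimension $k-1$ in the Aitchison geometry. Take $a_l=1$ for $l\le k-1$. Every process whose centered log ratio transform is a continuous Gaussian process then has an almost surely uniformly convergent expansion, and Theorem 3 applies. Theorem 1 becomes
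$$\Lambda_N\asymp\min(k-1,\sqrt N).$$
For real-valued processes $\Lambda_N=1$, because $S_NX$ is a conditional expectation of $X$. For compositions, the worst-case constant grows linearly in the number of parts, and about $k^2$ components are needed to reach this order.

### 3.2. Density functions

The centered log ratio transform identifies the Hilbert space of densities on $[0,1]$ with the mean-zero functions in $L_2[0,1]$. Take $e_l(x)=\sqrt2\cos\pi lx$ and $a_l=(\pi l)^{-\beta}$ with $\beta\ge0$. Then $\mathbb H_a$ is the cosine Sobolev space of order $\beta$ for the log-density. For $\beta=1$, the squared norm of a density $f$ is $\int\{(\log f)'\}^2$. With constants depending on $\beta$, Theorem 1 gives, for $N\ge2$,
$$\Lambda_N\asymp\begin{cases}N^{(1-\beta)/2},&0\le\beta<1,\\ \log N,&\beta=1,\\ 1,&\beta>1.\end{cases}$$
Uniform recovery of all processes in $\mathcal G(a)$ holds exactly when $\beta>1$. In particular, the expansion may diverge even though the derivative of the log-density is square integrable and varies continuously in $L_2$ over time.

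## 4. Regularity in time

Convergence can also come from the behavior of the process in time. Throughout this section $\dim\mathbb H=\infty$, although the sufficiency arguments do not use this.

### 4.1. Moduli of continuity

Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$. We consider the condition
$$\lim_{N\to\infty}\int_{e^{-N}}^{1/N}\frac{\omega(\delta)}{\delta\sqrt{\log(1/\delta)}}\,d\delta=0.\tag{4.1}$$
Put $n_j=2^{2^j}$, $\omega_j=\omega(1/n_j)$ and $w_j=2^{j/2}\omega_j$. The integral over $[1/n_{j+1},1/n_j]$ lies between $w_{j+1}/K$ and $Kw_j$. The range in (4.1) corresponds to $\log_2\log_2N\le j\le\log_2N+O(1)$. Also, two iterations of any map $k\mapsto2^{k+\ell}$ eventually exceed any other such map. Hence, for each fixed integer $\ell$, condition (4.1) is equivalent to
$$\lim_{k\to\infty}\ \sum_{k\le j\le2^{k+\ell}}w_j=0.\tag{4.2}$$

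*Sufficiency.* Assume (4.1), and let $X$ be a continuous Gaussian process with $[X(s)-X(t)]_2\le\omega(|s-t|)$. The remainder $R_N=X-S_NX$ satisfies the same bound.

Averaging over $q$ equal intervals and using Ky Fan's principle gives $\sum_{j>q}\lambda_j\le\omega(1/q)^2$. Thus $q\lambda_{N+1}\le\omega(1/q)^2$ for $N\ge2q$. If $I$ is an interval of length $1/q$ containing $t$, it follows that
$$[R_N(t)]_2\le\Big[R_N(t)-q\int_IR_N\Big]_2+\Big[q\int_IR_N\Big]_2\le\omega(1/q)+(q\lambda_{N+1})^{1/2}\le2\omega(1/q).$$

Choose $k$ with $2n_k\le N<2n_{k+1}$, and put $m=2^{k+3}$ and $\pi_jt=\lfloor n_jt\rfloor/n_j$. Then
$$R_N(\pi_mt)=R_N(\pi_kt)+\sum_{j=k}^{m-1}\{R_N(\pi_{j+1}t)-R_N(\pi_jt)\}.$$
Let $p_j=2^{j+2}$. As $t$ varies, the $j$th difference runs through at most $n_{j+1}+1\le2^{p_j}$ Gaussian vectors, each with root mean square at most $\omega_j$. By (2.1), their largest norm is at most $4w_j$ in $L_{p_j}$. The first term similarly contributes at most $8w_k$. Markov's inequality of order $p_k$ gives
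$$P\Big(\max_t\|R_N(\pi_mt)\|>24\sum_{j=k}^mw_j\Big)\le2^{-p_k}\le4N^{-2}.$$
By (4.2) and the Borel–Cantelli lemma, this maximum tends to zero almost surely.

It remains to leave the grid. Continuity gives $\sup_t\|X(t)-X(\pi_mt)\|\to0$. The sum of $\|\xi_j\|^2/\lambda_j$ over $j\le N$ with $\lambda_j>0$ has mean at most $N$, so almost surely it is eventually at most $N^3$. By the Cauchy–Schwarz inequality, for large $N$,
$$\sup_t\|S_NX(t)-S_NX(\pi_mt)\|\le N^{3/2}\omega_m\le w_m\to0 .$$
Hence $\|R_N\|_\infty\to0$ almost surely.

*Necessity.* Suppose that (4.1) fails. With $m=2^{k-7}$, there is then $c_0>0$ such that $\sum_{j=k}^mw_j\ge c_0$ for infinitely many $k$. For a large such $k$, put $b_j=\omega_j-\omega_{j+1}$ for $k\le j<m$, and $b_m=\omega_m$. Then $\sum_{i=j}^mb_i=\omega_j$, and changing the order of summation gives
$$\sum_{j=k}^m2^{j/2}b_j\ge c_0/4.\tag{4.3}$$
Let $d_j=2^{j-4}$ and $h=8^{-d_k}$. Define a continuous vector function $f$ by
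$$f_i(t)=b_jd_j^{-1/2}\sin(2\pi8^it)\,I(h\le t\le2h),\qquad d_j<i\le2d_j,\quad k\le j\le m .$$
It has $N\le2^m=h^{-1/24}$ entries, and $|f|\le\omega_k\le1$.

The entries of level $j$ form a vector with norm at most $b_j$ and Lipschitz constant at most $2\pi b_jn_j^{3/8}$. Let $\delta=|s-t|$. The levels with $n_j\delta>1$ together contribute at most $2\omega(\delta)$ to $|f(s)-f(t)|$. For each other level, concavity gives $b_jn_j\delta\le\omega(\delta)$, so it contributes at most $2\pi n_j^{-5/8}\omega(\delta)$. Therefore $|f(s)-f(t)|\le K\omega(\delta)$.

Form the block (2.6) with $\varepsilon=h^{1/2}$. For the entries of $\chi$ and $\psi$, use the first $2N$ functions of the orthonormal sine basis of $[h^{1/12},2h^{1/12}]$, extended by zero. Put $\eta_i=\gamma e_{l(i)}$ and $\zeta_i=\Gamma_ie_1$, where the $l(i)\ge2$ are distinct and $\gamma,\Gamma_i$ are independent standard normal variables. The last two terms of (2.6) vanish at $t=0$. Their Lipschitz constant has root mean square at most $K\varepsilon N^2h^{-1/8}\le Kh^{1/4}$.

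Stack such blocks along a sequence $k_r$, using the same $\gamma$ throughout but new $l(i)$ and $\Gamma_i$. Let $k_r$ grow so fast that all supporting intervals are disjoint, the eigenvalues are ordered, and $\sum_rh_r^{1/4}<\infty$. The series converges uniformly, almost surely. For given $s$ and $t$, at most two of the terms $f\cdot\eta$ are nonzero at either point, and $\delta\le\omega(\delta)$. So the sum satisfies
$$\|X(s)-X(t)\|\le\Theta\,\omega(|s-t|)\ \text{ for all } s,t,\qquad E\Theta^2<\infty.\tag{4.4}$$

Every interval of length $2\cdot8^{-i}$ contains an interval of length $8^{-i}/3$ on which $\sin(2\pi8^it)$ has a prescribed sign and modulus at least $1/2$. Since $8^{-i}/3\ge2\cdot8^{-i-1}$, these intervals can be nested. For the $r$th block, there is thus $t\in[h,2h]$ with
$$\sum_if_i(t)\Gamma_i\ge T_r:=\frac12\sum_{j=k}^mb_jd_j^{-1/2}\sum_{d_j<i\le2d_j}|\Gamma_i| .$$
The $e_1$ coordinate of (2.7) at this point shows that $\|D_r\|_\infty\ge T_r/2$. By (4.3), $ET_r\ge c_0/50$, while $\operatorname{Var}T_r\le\omega_{k_r}^2\to0$. Almost surely, then, $\|D_r\|_\infty$ does not tend to zero. After rescaling $X$ so that $E\Theta^2\le1$, we have the following criterion.

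**Theorem 4.** *Let $\dim\mathbb H=\infty$ and let $\omega$ be as above. If (4.1) holds, then $\|X-S_NX\|_\infty\to0$ almost surely for every continuous Gaussian process with $[X(s)-X(t)]_2\le\omega(|s-t|)$. If (4.1) fails, there is such a process, satisfying also (4.4), whose expansion almost surely fails to converge uniformly.*

The integrand in (4.1) is that of the continuity test of Fernique (1964), which requires integrability at zero. Condition (4.1) is strictly weaker. To see this, let $k_{r+1}=2^{k_r}$, take $w_j$ proportional to $1/(rk_{r+1})$ for $k_r\le j<k_{r+1}$, and interpolate $\omega$ linearly near zero. Then (4.2) holds but $\sum_jw_j=\infty$.

A modulus of order $\{\log(1/\delta)\}^{-\alpha}$ satisfies (4.1) exactly when $\alpha>1/2$. Divergent Gaussian examples are therefore necessarily very rough in time.

### 4.2. Stationary autocovariance functions

The eigenfunctions of the blocks were specially designed. We now show that divergence also occurs for the trigonometric system in its usual order. Let
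$$C(s,t)=\rho_0+2\sum_{k\ge1}\rho_k\cos2\pi k(s-t),\qquad\rho_0>\rho_1>\cdots>0,\quad\sum_k\rho_k<\infty.\tag{4.5}$$
A process with this kernel satisfies $X(0)=X(1)$ almost surely, and $S_{2n+1}X$ is its Fourier partial sum $s_nX$. Since $\|\xi_j\phi_j\|_\infty\le\sqrt2\|\xi_j\|\to0$, it suffices to study $s_nX$. We borrow two classical devices from Zygmund (1959): the delayed means used to prove Hardy's Tauberian theorem, and Fejér's polynomials.

*Sufficiency.* Suppose that $\rho^*=\sup_{k\ge2}k\rho_k\log k<\infty$. Fix $\alpha\in(0,1)$, and put $m=\lceil\alpha n\rceil$ and $v_n=m^{-1}\sum_{i=n}^{n+m-1}s_i$. This is a combination of two Fejér means with the bounded coefficients $1+n/m$ and $-n/m$. Hence $v_nX\to X$ uniformly.

The difference $v_nX-s_nX$ is a trigonometric polynomial of degree at most $2n$. Its mean square at each point is at most $2\alpha n\rho_n\le2\alpha\rho^*/\log n$. By Bernstein's inequality, its supremum is at most twice its maximum over $13n$ equally spaced points. Using (2.1) with $p=3\log n$, we get
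$$P\big(\|v_nX-s_nX\|_\infty>2e\sqrt{6\alpha\rho^*}\big)\le13n^{-2}.$$
The Borel–Cantelli lemma, followed by $\alpha\to0$, shows that $s_nX\to X$ uniformly, almost surely.

*Necessity.* Suppose that $\rho^*=\infty$. Fejér's polynomial
$$P_L(x)=\sum_{l=1}^Ll^{-1}\{\cos2\pi(2L+1-l)x-\cos2\pi(2L+1+l)x\}$$
satisfies $|P_L|\le4$. For odd $M\ge3$, let $U_M=M^{-1/2}\sum_{j\le M}\gamma_j\phi_j$ with independent standard normal $\gamma_j$. The values $U_M(i/M)$, $0\le i<M$, are independent standard normal variables. Bernstein's inequality gives $E\|U_M\|_\infty\le K\sqrt{\log M}$.

At stage $r$, choose $L$ with $\sum_{l\le L}l^{-1}\ge4^r$. Since $\rho_k$ decreases and $\rho^*=\infty$, there are arbitrarily large odd $M$ with $\rho_{(3L+2)M}\,M\log M\ge16$. For such an $M$, put
$$Y_r(t)=2^{-r}(\log M)^{-1/2}U_M(t)P_L(Mt).$$
Its frequencies lie in the band $(LM,(3L+2)M)$. We take $M$ so large that this band lies above all earlier ones, and we take the $Y_r$ independent. Since $E\|Y_r\|_\infty\le K2^{-r}$, the sum $Y=\sum_rY_r$ is a continuous real Gaussian process.

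Let $h\in L_2$ have projection $h_r$ on the $r$th band. Bessel's inequality gives
$$E\Big(\int Y_rh\Big)^2\le\frac{16}{M\log M}\int h_r^2\le\rho_{(3L+2)M}\int h_r^2 .$$
Summing over $r$ shows that $C(s,t)-EY(s)Y(t)$ is a continuous nonnegative definite kernel. By Mercer's theorem it equals $\langle x(s),x(t)\rangle$ for a continuous curve $x$ in the orthogonal complement of $e_1$. With an independent standard normal $\gamma$, the process $X=Ye_1+\gamma x$ is continuous and Gaussian, and its kernel is exactly $C$.

At $t=i/M$, the $e_1$ coordinate of $s_{(2L+1)M}X-s_{LM}X$ equals
$$2^{-r}(\log M)^{-1/2}U_M(i/M)\sum_{l\le L}l^{-1}.$$
With probability tending to one, $\max_i|U_M(i/M)|\ge\sqrt{\log M}$, and then this coordinate reaches $2^r$ in modulus. Almost surely this happens for infinitely many $r$, which completes the argument.

**Theorem 5.** *Let $\dim\mathbb H=\infty$ and let $C$ be given by (4.5). If $\sup_{k\ge2}k\rho_k\log k<\infty$, then $\|X-S_NX\|_\infty\to0$ almost surely for every continuous Gaussian process with kernel $C$. Otherwise, some continuous Gaussian process with kernel $C$ satisfies $\sup_N\|S_NX\|_\infty=\infty$ almost surely.*

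Both cases occur. The first contains every spectrum with $\rho_k=O(k^{-\beta})$ for some $\beta>1$. An example of the second is
$$\rho_k=2^{-k}+\sum_{j\ge1:\,n_j\ge k}\frac{j}{n_j\log n_j},\qquad n_j=2^{2^j}.$$

## 5. Multivariate extension

For $X=(X^{(1)},\dots,X^{(d)})$ with $\mathbb H$-valued components, Kim *et al.* (2020) use the matrix kernel with entries $E\langle X^{(j)}(s),X^{(k)}(t)\rangle$. Its eigenfunctions are $\mathbb R^d$-valued, and the scores lie in $\mathbb H$. This is the eigenanalysis of the single process $(t,j)\mapsto X^{(j)}(t)$ on $[0,1]\times\{1,\dots,d\}$, under the product of Lebesgue and counting measure.

The upper bounds of Section 2 use only that the index set is a compact metric space with a finite measure of full support. The counterexamples carry over by appending zero components. This gives our last result.

**Theorem 6.** *Proposition 1 and Theorems 1–3 hold for the multivariate expansion of jointly Gaussian continuous processes, with suprema taken over time and components. The constants do not depend on $d$.*

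Theorem 3 of Kim *et al.* (2020) states that $X(t)$ equals the sum of its expansion with probability one. For continuous Gaussian processes, this holds at each fixed $t$. The exceptional null set can be chosen independently of $t$ for every such process if and only if $\mathbb H$ is finite-dimensional.
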